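# Forward Guidance and the Critical Horizon for Capital Injections under Negative Interest Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurer whose surplus is a Brownian motion with drift $\mu>0$ and volatility $\sigma$ minimises its expected discounted capital injections. The interest rate is a non-constant function of an independent, finite, irreducible Markov chain. It may be negative, and the insurer knows it $h$ time units in advance. Put $\kappa=\mu^2/(2\sigma^2)$. For every finite $h$, the infinite-horizon cost is finite if and only if the long-term yield is at least $-\kappa$. For $h=\infty$, it is finite if and only if the stationary mean rate $m$ exceeds $-\kappa$. When only the second condition holds, we find the critical planning horizon as $h\to\infty$. For horizons between $h$ and the critical one the cost tends to the cost under perfect foresight, and beyond it the cost diverges. The critical horizon is $\exp(ah+O(\sqrt h))$ if $m>0$, asymptotic to a multiple of $h\ln\ln h$ if $m=0$, and asymptotic to a multiple of $h$ if $m<0$. The first two constants are explicit, and the third solves a deterministic variational problem.

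*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 60G40, 60F10, 91G05.

## 1 Introduction

In July 2013 the European Central Bank began to tell the markets how it expected its key rates to develop. Less than a year later its deposit rate fell below zero, where it stayed until July 2022. For eight years, insurers thus faced negative rates together with advance information about them. Can such forward guidance offset the cost of negative rates, and how far ahead must it reach?

We measure this cost by the expected discounted capital injections that keep a company solvent, as in Dickson and Waters [4] and Eisenberg and Schmidli [6]. Our starting point is the model of Eisenberg and Krühner [5], with a Brownian surplus and a rate that switches between a negative and a positive value. They show that it can pay to inject capital before it is needed. To make the problem well-posed, they assume an inequality which says that the long-term yield is positive. Brinker and Eisenberg [3] study dividends under a preference rate that changes sign. More recently, Noba [13] treats dividends and injections for Markov additive processes, and Xu, Xu and Zhang [14] treat proactive injections over a finite horizon. These papers do not consider advance knowledge of a random rate.

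Advance knowledge has been studied in other control problems. Bayraktar and Zhou [2] and Ernst, Rogers and Zhou [8] consider optimal stopping with a look-ahead window. Ernst and Rogers [7] consider an investor who learns of price jumps beforehand, and Merlis, Baudry and Perchet [12] bound the gain from look-ahead in Markov decision processes. We know of no earlier result on the amount of foresight needed to repair an ill-posed discounted control problem.

We allow finitely many regimes and let the insurer see the rate, but not its own surplus, $h$ time units ahead. Let $-\rho$ be the long-term yield, $m$ the stationary mean rate and $\kappa=\mu^2/(2\sigma^2)$. For a non-constant rate, $-\rho<m$. We prove that the infinite-horizon problem with finite foresight is well-posed exactly when $-\rho\ge-\kappa$. With perfect foresight it is well-posed exactly when $m>-\kappa$. In the range
$$-\rho<-\kappa<m$$
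perfect foresight therefore gives a finite cost, while every finite foresight gives an infinite one. Our main result, Theorem 3.8, determines for this range and for $h\to\infty$ the horizon up to which foresight $h$ can replace perfect foresight.

| Mean rate | Critical horizon | Foresight needed for a long horizon $T$ |
|---|---|---|
| $m>0$ | $\exp(ah+O(\sqrt h))$ | $\sim(\ln T)/a$ |
| $m=0$ | $\sim h\log_2(\ln h)/(1-\sqrt{\kappa/\rho})$ | $\sim(1-\sqrt{\kappa/\rho})\,T/\log_2(\ln T)$ |
| $-\kappa<m<0$ | $\sim n^*h$ | $\sim T/n^*$ |

The exponent $a$ is given by (3.1) and depends only on the interest rate model. The constant $n^*\in(1,\infty)$ is defined in Subsection 3.4.

Several of our tools are classical. The reduction of singular control to stopping follows the idea of Karatzas and Shreve [11]. Fractional moments are used as for multiplicative cascades, see Kahane and Peyrière [10]. The condition in Subsection 3.1 resembles the condition for a branching Brownian motion to have particles along a given path, see Harris and Roberts [9]. Foresight introduces a time shift into that condition, and this shift produces the three scales.

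Section 2 sets up the model and settles well-posedness. Section 3 determines the critical horizon and closes with an example. Estimates for Markov chains are collected in the Appendix.

## 2 Model Setup

The surplus is $x+\xi_t$, where $x\ge0$, $\xi_t=\mu t+\sigma W_t$, $\mu,\sigma>0$ and $W$ is a standard Brownian motion. Let $J$ be an irreducible continuous-time Markov chain on a finite set, independent of $W$, with generator $G$ and stationary law $\pi$. The interest rate is $\delta_{J_t}$, where the real numbers $\delta_i$ are not all equal. Put
$$S_t=-\int_0^t\delta_{J_s}\,\mathrm ds,\qquad D_t=e^{S_t},\qquad D_\infty=0 .$$

An insurer with *foresight* $h\in[0,\infty]$ uses the usual augmentation $\mathcal F^h$ of the filtration $\sigma(W_s,\,s\le t;\ J_s,\,s\le t+h)$. For a horizon $T\in(0,\infty]$, a strategy $Y$ is admissible if it is $\mathcal F^h$-adapted, right-continuous and non-decreasing, with $Y_{0-}=0$ and $x+\xi_t+Y_t\ge0$ on $[0,T]$. We read $[0,\infty]$ as $[0,\infty)$ when it is a time interval. The value function and the cost under perfect foresight are
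$$V^h_T(x)=\inf_Y\mathbb E\Big[\int_{[0,T]}D_t\,\mathrm dY_t\Big],\qquad V^*(x)=V^\infty_\infty(x).$$
Clearly $V_T^h$ is non-decreasing in $T$ and non-increasing in $h$. The problem of [5] has two regimes, $h=0$ and $T=\infty$.

**Notation 2.1.**

- Our estimates hold for every initial regime, which we suppress. The letters $c,C$ denote positive constants that may change from line to line and never depend on $h$ or $T$.
- $\Lambda(\theta)$ is the Perron eigenvalue of $G-\theta\operatorname{diag}(\delta)$, and
$$m=\sum_i\pi_i\delta_i,\qquad \rho=\Lambda(1),\qquad \kappa=\frac{\mu^2}{2\sigma^2}.$$
By Proposition A.1, $\Lambda(0)=0$, $\Lambda'(0)=-m$, $\Lambda''>0$ and
$$c\,e^{\Lambda(\theta)t}\le\mathbb E[e^{\theta S_t}]\le Ce^{\Lambda(\theta)t},\qquad \theta\in[0,1].\tag{2.1}$$
Thus $-\rho$ is the long-term yield.
- Put $v_0=\Lambda'(0)$, $v_1=\Lambda'(1)$ and $I(v)=\max_{0\le\theta\le1}(\theta v-\Lambda(\theta))$. The function $I$ is convex and non-decreasing. It vanishes for $v\le v_0$, equals $v-\rho$ for $v\ge v_1$, and satisfies $v-I(v)\le\rho$ everywhere. For $v=\Lambda'(\theta)\in[v_0,v_1]$ we have
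$$I(v)=\theta v-\Lambda(\theta),\qquad I'(v)=\theta,\qquad c(v-v_0)^2\le I(v)\le C(v-v_0)^2.\tag{2.2}$$

We split the injected capital into layers. The layer at level $y\ge0$ is needed at time $\tau(y)=\inf\{t:\xi_t\le-y\}$, but it may be paid earlier. For a time interval $A$, an $\mathcal F^h$-stopping time $\zeta$ *covers* $(y,A)$ if $\zeta\le\tau(y)$ on $\{\tau(y)\in A\}$. Its *price* is $\mathbb E[D_\zeta]$. Let $u^h_A(y)\in[0,1]$ be the infimum of these prices.

**Lemma 2.2.**

(a) $u_A^h(y)$ is monotone and finitely subadditive in $A$.

(b) $V_T^h(x)=\int_x^\infty u^h_{[0,T]}(y)\,\mathrm dy$.

(c) Let $T<\infty$, let $(M_t)_{t\le T}$ be a positive $\mathcal F^h$-martingale with mean one, and let $\mathrm d\mathbb Q=M_T\,\mathrm d\mathbb P$. For every $B\ge 0$,
$$u^h_{[0,T]}(y)\ge e^{-B}\,\mathbb Q\big(\tau(y)\le T,\ S_t-\ln M_t\ge-B\text{ for all }t\le\tau(y)\big).$$

*Proof.* (a) Monotonicity is clear. For subadditivity use $D_{\zeta\wedge\zeta'}\le D_\zeta+D_{\zeta'}$.

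(b) If $Y$ is admissible and $y>x$, then $\zeta(y)=\inf\{t\le T:Y_t\ge y-x\}$ covers $(y,[0,T])$. Since $\int_{[0,T]}D\,\mathrm dY=\int_x^\infty D_{\zeta(y)}\,\mathrm dy$, this gives "$\ge$".

Conversely, suppose the integral is finite. Its integrand is non-increasing, because a time covering $(y,[0,T])$ also covers the higher levels. For $j\ge0$, let $\zeta_j$ cover $(x+j\varepsilon,[0,T])$ at a price within $2^{-j}$ of the infimum. The cost of $Y_t=\varepsilon\sum_j\mathbf 1_{\{\zeta_j\le t\}}$ exceeds the integral by at most $3\varepsilon$. In particular, $Y$ is finite. If $x+\xi_t=-z<0$ with $t\le T$, then $\zeta_j\le t$ for all $j\le z/\varepsilon$, so $Y_t\ge z$. Hence $Y$ is admissible.

(c) If $\zeta$ covers $(y,[0,T])$, then $\mathbb E[D_\zeta]\ge\mathbb E_{\mathbb Q}[D_\zeta/M_\zeta;\,\zeta\le T]$. On the stated event we have $\zeta\le\tau(y)\le T$. $\square$

**Proposition 2.3.** Let $x\ge0$.

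(a) For $h<\infty$, we have $V_\infty^h(x)<\infty$ if and only if $\rho\le\kappa$.

(b) We have $V^*(x)<\infty$ if and only if $m>-\kappa$.

(c) If $m>-\kappa$, then for $1\le h\le T<\infty$,
$$-Ce^{-ch}\le V_T^h(x)-V^*(x)\le\int_0^{CT}u^h_{(h,T]}(y)\,\mathrm dy+Ce^{-h}.\tag{2.3}$$

*Proof.* *Sufficiency in (a) and (b).* By Girsanov's theorem, $\mathbb E[e^{\kappa\tau(y)};\tau(y)<\infty]=e^{-\mu y/\sigma^2}$. If $\rho\le\kappa$, then independence and (2.1) give $\mathbb E[D_{\tau(y)}]\le Ce^{-\mu y/\sigma^2}$, which is integrable in $y$.

For any parameters, the same identity gives
$$\mathbb E[D_{\tau(y)};\,\tau(y)\in A\mid J]\le e^{-\mu y/\sigma^2}R_A,\qquad R_A:=\sup_{t\in A}e^{S_t-\kappa t}.\tag{2.4}$$
If $m>-\kappa$, there is $\theta\in(0,1)$ with $\Lambda(\theta)<\kappa\theta$. Since $S$ is Lipschitz, every such $\theta$ satisfies
$$\mathbb E\big[R_{[s,\infty)}^\theta\big]\le C\sum_{j\ge0}e^{(\Lambda(\theta)-\kappa\theta)(s+j)}\le Ce^{-cs}.\tag{2.5}$$
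With perfect foresight, pay at time $0$ if the bound in (2.4) exceeds $1$. Otherwise pay at $\tau(y)$ if $\tau(y)\in A$. As $1\wedge z\le z^\theta$, we obtain
$$u^\infty_{[s,\infty)}(y)\le Ce^{-cs-cy}.\tag{2.6}$$
Taking $s=0$ shows that $V^*(x)<\infty$.

*Part (c).* We have $V_h^h=V_h^\infty$. Indeed, integrating a strategy over the conditional law of the chain after time $h$ makes it $\mathcal F^h$-adapted and preserves its admissibility and cost on $[0,h]$. By (2.6) and Lemma 2.2, $V^*-Ce^{-ch}\le V_h^h\le V^*$. This gives the lower bound.

Next, $u^h_{[0,T]}\le u^h_{[0,h]}+u^h_{(h,T]}$. Paying at $\tau(y)$ shows that
$$u^h_{(h,T]}(y)\le e^{CT}\,\mathbb P(\tau(y)<\infty)=e^{CT-2\mu y/\sigma^2}.$$
So the levels above a sufficiently large multiple of $T$ contribute at most $Ce^{-T}$.

*Necessity in (a).* Let $\rho>\kappa$. We use Lemma 3.2 below, whose proof does not depend on the present proposition. Take $v\equiv v_1$ and a constant $w\in(\mu,\sigma\sqrt{2\rho})$ on $[0,T]$. This scenario has balance at least $(\rho-w^2/(2\sigma^2))t-I(v_1)h$ and deficit $(w-\mu)T$. Hence $u^h_{[0,T]}(y)\ge ce^{-Ch}$ for $y\le cT$ and large $T$. Let $T\to\infty$.

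*Necessity in (b).* Let $m\le-\kappa$ and $\bar S_t=S_t+mt$. Put $f(s)=s^{-1/3}$ on $(0,T/2]$ and $f(s)=-4T^{-1/3}$ on $(T/2,T]$. Let $M$ be the Girsanov density process under which $\xi_t=\int_0^tf\,\mathrm ds+\sigma W'_t$, with $W'$ a Brownian motion independent of $J$. The law of $J$ is unchanged, and
$$S_t-\ln M_t\ge\bar S_t+\frac{\mu}{\sigma^2}\xi_t-\frac1\sigma\int_0^tf\,\mathrm dW'-\frac1{2\sigma^2}\int_0^tf^2\,\mathrm ds.\tag{2.7}$$
By Proposition A.1, the probability that $\bar S\ge\sqrt T$ throughout $[T/2,T]$ tends to some $p>0$.

On $[0,T/2]$, the right-hand side of (2.7) is the restriction of a continuous process whose $\mathbb Q$-law does not depend on $T$. This process equals $\frac{3\mu}{2\sigma^2}t^{2/3}+o(t^{2/3})$ almost surely. So there is $B$ such that it stays above $-B$ with probability at least $1-p/2$.

Fix $y$ and let $T\to\infty$. Since $\int_0^Tf\,\mathrm ds\le-T^{2/3}$, we have $\mathbb Q(\tau(y)\le T)\to1$. Up to $\tau(y)$ we have $\xi\ge-y$. The last two terms of (2.7) are $O(T^{1/3})$ in probability, uniformly on $[0,T]$. Lemma 2.2(c) therefore gives $u^\infty_{[0,\infty)}(y)\ge e^{-B}p/2$ for every $y$. Hence $V^*(x)=\infty$. $\square$

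For two regimes, the sufficient condition of [5] is equivalent to $\rho<0$.

## 3 The Value Function and the Critical Horizon

We first relate the value function to a deterministic problem. We then treat the three signs of $m$ in turn.

### 3.1 Scenarios and early injections

**Definition 3.1.** A *scenario* on $[0,n]$, where $n>0$ is real, is a pair $(v,w)$ with $v:[0,n]\to[v_0,v_1]$ measurable and $w\in L^2[0,n]$. Its *action* $H$, *balance* $g$ and *deficit* $d$ are
$$H(t)=\int_0^{(t+h)\wedge n}I(v)\,\mathrm ds+\int_0^t\frac{w^2}{2\sigma^2}\,\mathrm ds,\qquad g(t)=\int_0^tv\,\mathrm ds-H(t),\qquad d=\int_0^nw\,\mathrm ds-\mu n .$$

A scenario describes paths on which $S$ has slope $v$ and $\xi$ has slope $\mu-w$. Informally, $e^{-H(t)}$ is the probability of what the insurer has seen by time $t$. Then $e^{g(t)}$ is the price of paying at time $t$ in this scenario alone. A deficit is expensive only if the balance never becomes very negative. The next two lemmas make this precise.

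For $0<h\le n$, let $\Gamma$ be the grid of points in $[0,n]$ of the form $jh$ or $n-jh$, $j\in\mathbb Z$. It has at most $3n/h$ cells. The map $t\mapsto(t+h)\wedge n$ sends each cell onto a cell or onto $\{n\}$. Consequently, if $v$ and $w$ are constant on each cell, then $g$ is affine on each cell.

**Lemma 3.2.** There are $c,C>0$, depending only on the model, with the following property. Let $(v,w)$ be a scenario on $[0,n]$ made of step functions with at most $k$ steps. Suppose $g(t)\ge\beta t-L$ on $[0,n]$, where $\beta\in(0,1]$ and $L\ge0$. Let $0<\eta\le c\beta$ and
$$L'=(1+C\eta)L+Ck/\eta .$$
Then for $t_0,B\ge0$, $T=t_0+n$ and $0\le y\le d-\mu t_0-3\sigma\sqrt T$,
$$u^h_{[0,T]}(y)\ge\tfrac12e^{-B}\,\mathbb P\big(S\ge-B\text{ on }[0,t_0],\ \ S\ge L'-B\text{ on }[(t_0-h)^+,t_0]\big).$$
In particular, $t_0=0$ and $B=L'$ give $u^h_{[0,n]}(y)\ge\frac12e^{-L'}$ for $y\le d-3\sigma\sqrt n$.

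*Proof.* Apply Lemma A.2 to the processes restarted at $t_0$, and set $Z_s=\tilde Z_s=1$ for $s\le0$. By independence,
$$M_t=Z_{(t-t_0+h)\wedge n}\,\tilde Z_{t-t_0}$$
is an $\mathcal F^h$-martingale with mean one. Under the corresponding measure $\mathbb Q$, the law of $J$ on $[0,t_0]$ is unchanged. Moreover, $\xi_T$ is independent of $J$ and Gaussian, with mean $\mu t_0-d$ and variance $\sigma^2T$.

Given $J$ on $[0,t_0]$, each of (A.1)–(A.3) and the event $\{\xi_T\le-y\}$ has $\mathbb Q$-probability at least $7/8$. So all four hold with probability at least $1/2$. In that case, for $s\in[0,n]$,
$$\begin{aligned}S_{t_0+s}-S_{t_0}-\ln M_{t_0+s}&\ge\int_0^sv\,\mathrm dt-(1+C\eta)H(s)-C\eta s-Ck/\eta\\&\ge(1+C\eta)g(s)-C'\eta s-Ck/\eta\ \ge\ -L',\end{aligned}$$
provided $C'\eta\le\beta$.

For $t\le t_0$, inequality (A.2) and $H(0)=-g(0)\le L$ give $\ln M_t\le L'$. For $t\le t_0-h$ we have $M_t=1$. On the event in the statement it follows that $S_t-\ln M_t\ge-B$ throughout $[0,T]$. Now apply Lemma 2.2(c). $\square$

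**Lemma 3.3.** Let $m>-\kappa$, $h\to\infty$ and $h\le T=T(h)\le h\ln h$. Suppose that, for all large $h$ and all $n\in[h,T]$, every scenario on $[0,n]$ with $d\ge-n^{3/4}$ has $\min g\le-\sqrt h$. Then $V_T^h(x)\to V^*(x)$.

*Proof.* Fix $n\in[h,T]$ and $y\ge0$. Let $\hat v,\hat w$ be the random functions, constant on the cells of $\Gamma$, such that
$$\int_0^t\hat v\,\mathrm ds=S_t,\qquad\int_0^t(\mu-\hat w)\,\mathrm ds=\xi_t,\qquad t\in\Gamma.$$
Define $\hat H$ and $\hat g$ by the formulas of Definition 3.1. For $t\in\Gamma$, the variable $\hat g(t)=S_t-\hat H(t)$ is $\mathcal F^h_t$-measurable. Call the first $t\in\Gamma$ with $\hat g(t)\le-\sqrt h$ the *alarm*. Pay at the alarm if there is one. Otherwise pay at $\tau(y)$ if $\tau(y)\in(n,n+1]$. This rule covers $(y,(n,n+1])$.

Truncating $\hat v$ to $[v_0,v_1]$ gives a scenario with deficit $-\xi_n$ and balance at least $\hat g$. Indeed, raising a value to $v_0$ leaves $I$ at zero. Lowering a value to $v_1$ reduces $v$ and $I(v)$ equally, and $I(v)$ is integrated over the longer interval.

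Since $\hat g$ is affine on the cells, the hypothesis implies that there is an alarm whenever $\xi_n\le n^{3/4}$. A payment without alarm thus requires $\xi$ to fall by $n^{3/4}$ during $[n,n+1]$. Such payments contribute at most $Ce^{Cn-cn^{3/2}}\le Ce^{-n}$ to the price.

At an alarm $\zeta$ we have both $S_\zeta\le\hat H(n)-\sqrt h$ and $S_\zeta\le Cn$. With $\alpha=1-1/n\ge1/2$ this gives
$$S_\zeta\le\alpha\hat H(n)-\tfrac12\sqrt h+C .$$
Each cell, of length $\ell$ say, contributes two terms to $\hat H(n)$, namely $\ell I(\Delta S/\ell)$ and $(\Delta W)^2/(2\ell)$. Whatever the regime at the start of the cell, each term exceeds $z$ with probability at most $Ce^{-z}$. For the first term this is Chernoff's bound from (2.1), and for the second it is the Gaussian tail bound. So each term has exponential moment of order $\alpha$ at most $Cn$. By the Markov property and independence,
$$\mathbb E[e^{\alpha\hat H(n)}]\le(Cn)^{6n/h}\le e^{C\ln^2h}.$$

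Hence $u^h_{(n,n+1]}(y)\le e^{-\sqrt h/3}$ for large $h$, uniformly in $n$ and $y$. Sum over the values $n=h,h+1,\dots$ not exceeding $T$ and use (2.3). $\square$

For the rest of the section we impose the following condition.

**Assumption:** $\rho>\kappa$ and $m>-\kappa$.

We write $q=\sqrt{\kappa/\rho}\in(0,1)$, so that $\sigma\sqrt{2\rho}=\mu/q$.

### 3.2 Positive mean rate

Let $m>0$. Since $\Lambda'(0)<0<\Lambda(1)$, the number
$$a=\max_{0<\theta<1}\frac{-\Lambda(\theta)}{1-\theta}\tag{3.1}$$
is well defined and positive. At a maximiser $\theta$ we have $\Lambda(\theta)=-(1-\theta)a$ and $\Lambda'(\theta)=a$. By (2.2), it follows that $I(a)=a$ and $I'(a)=\theta<1$.

**Proposition 3.4.** Let $m>0$ and $x\ge0$. For all large $h$ and finite $T$,
$$|V_T^h(x)-V^*(x)|\le Ce^{-ch}+CTe^{-ah}\quad\text{if }T\ge h,$$
$$V_T^h(x)\ge Te^{-ah-C\sqrt h}\quad\text{if }T\ge h^2 .$$

*Proof.* *Upper bound.* Let $\theta$ be the maximiser in (3.1) and $\gamma=\theta\mu/\sigma^2$. By (2.1) and (2.5), there is $C_1$, independent of $h$, with $\mathbb E[R_{[0,h]}^\theta]\le C_1$ and $\mathbb E[D_h^\theta]\le C_1e^{-(1-\theta)ah}$. Define
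$$\psi(y)=2C_1e^{-\gamma y}+(2C_1)^{1/(1-\theta)}e^{-ah}.$$
As $\gamma\le2\mu/\sigma^2$, we have $\mathbb E[\psi(y+\xi_h)]\le\psi(y)$.

For $y>0$ consider the following rule. At time $0$ compute the known quantity
$$P=e^{-\mu y/\sigma^2}R_{[0,h]}+D_h\psi(y).$$
If $P\ge1$, pay at once. Otherwise pay at $\tau(y)$ if $\tau(y)\le h$. If nothing has been paid by time $h$, restart the rule there with level $y+\xi_h$.

We claim that the price of $j$ rounds is at most $\psi(y)$ for every initial regime. This is clear for $j=0$. If it holds for $j$, then by (2.4) and the Markov property the price of $j+1$ rounds is at most
$$\mathbb E[1\wedge P]\le C_1e^{-\gamma y}+C_1e^{-(1-\theta)ah}\psi(y)^\theta\le\tfrac12\psi(y)+\tfrac12\psi(y).$$
The last step uses $\psi(y)^{1-\theta}\ge2C_1e^{-(1-\theta)ah}$. This proves the claim.

To cover $(y,(h,T])$, pay at time $0$ if $D_h\psi(y)\ge1$. Otherwise start the above rule at time $h$, provided $\tau(y)>h$. Then
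$$u^h_{(h,T]}(y)\le\mathbb E[D_h^\theta]\,\psi(y)^\theta\le Ce^{-(1-\theta)ah-\theta\gamma y}+Ce^{-ah}.$$
The first assertion follows from (2.3).

*Lower bound.* Put $b=a+h^{-1/2}$. For large $h$ we have $b<v_1$ and $b-I(b)\ge2\beta$, where $\beta=ch^{-1/2}$. Fix $\bar w\in(\mu,\mu/q)$ and put $t_1=Kh^{3/2}+h$. Take $(v,w)=(b,0)$ on $[0,t_1]$ and $(v,w)=(v_1,\bar w)$ on $(t_1,T]$.

Then $g(0)=-I(b)h\ge-bh$. The slope of $g$ is at least $2\beta$ up to $t_1-h$, at least $-I(v_1)$ on $[t_1-h,t_1]$, and at least $\rho-\bar w^2/(2\sigma^2)>0$ afterwards. For a sufficiently large constant $K$ we therefore have $g(t)\ge\beta t-bh$ throughout. If $T\ge h^2$, the deficit is at least $cT$.

Apply Lemma 3.2 with $k=2$ and $\eta=c\beta$. Here $L'\le ah+C\sqrt h$, so $u^h_{[0,T]}(y)\ge\frac12e^{-ah-C\sqrt h}$ for $y\le cT$. Integrating over $y\geq x$ and enlarging $C$ gives the second assertion. $\square$

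The upper bound uses less than full foresight. It suffices that the rates for each period $[jh,(j+1)h]$ are announced at its start.

### 3.3 Zero mean rate

If $m=0$, then $I(v)$ is of order $v^2$. Growth at slope $v$ during one window of length $h$ can then pay for a slope of order $\sqrt v$ in the next. About $\log_2(\ln h)$ square roots lead from a negative power of $h$ to a constant. This suggests the horizon
$$T_0(h)=\frac{h\log_2(\ln h)}{1-q}.$$

**Proposition 3.5.** Let $m=0$, $x\ge0$, $\varepsilon\in(0,1)$ and $h\to\infty$. If $h\le T\le(1-\varepsilon)T_0(h)$, then $V_T^h(x)\to V^*(x)$. If $T\ge(1+\varepsilon)T_0(h)$, then $V_T^h(x)\ge c\sqrt h$ for large $h$, with $c=c(\varepsilon)>0$.

*Proof.* *Upper bound.* We verify the hypothesis of Lemma 3.3. Suppose a scenario on $[0,n]$, with $n\in[h,T]$, has $d\ge-n^{3/4}$ and $g>-\sqrt h$. All error terms below are uniform in $n$ and in the scenario.

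Put $s_j=\int_0^{jh\wedge n}v\,\mathrm dt\ge0$. The inequality $g(jh\wedge n)>-\sqrt h$, together with (2.2) and Cauchy–Schwarz, gives $cs_{j+1}^2/n\le s_j+\sqrt h$. With this $c$, set
$$C_2=(1+c^{-1/2})^2,\qquad z_j=\frac{s_j+\sqrt h}{C_2n}.$$
Then $z_{j+1}\le\sqrt{z_j}$ and $z_0\le h^{-1/2}$. Hence $z_j\le\exp(-2^{-j-1}\ln h)$.

Take $j=\lfloor(1-\varepsilon/2)\log_2(\ln h)\rfloor$ and $t_1=jh\wedge n$. Then $s_j=o(n)$. From $g(t_1)>-\sqrt h$ we get $\int_0^{t_1}w^2\,\mathrm dt=o(n)$, and so $\int_0^{t_1}w\,\mathrm dt=o(n)$. The condition on the deficit now gives
$$\int_{t_1}^nw\,\mathrm dt\ge\mu n-o(n).$$
In particular, $t_1=jh<n$. Since $n\le(1-\varepsilon)T_0(h)$, there is a constant $q'\in(0,q)$ such that $n-t_1\le q'n$ for large $h$. Using $v-I(v)\le\rho$ and Cauchy–Schwarz,
$$g(n)\le s_j+\rho(n-t_1)-\frac{(\mu n-o(n))^2}{2\sigma^2(n-t_1)}\le\Big(\rho q'-\frac\kappa{q'}+o(1)\Big)n .$$
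As $\rho q'<\kappa/q'$, this contradicts $g(n)>-\sqrt h$ for large $h$.

*Lower bound.* We may assume $T=(1+\varepsilon)T_0(h)$. Take $K$ and $B$ from Lemma A.3, and put $t_0=Kh$ and $n=T-t_0$. Choose $\bar b\in(0,v_1\wedge1]$ such that $I(v)\le v^2/(2\bar b)$ on $[0,v_1]$. Define
$$b_1=h^{-1/3},\qquad b_{j+1}=\sqrt{\bar b\,b_j}.$$
For large $h$ this sequence increases to $\bar b$, and $I(b_{j+1})\le b_j/2$. Moreover, $b_j\ge\bar b\exp(-\frac13 2^{1-j}\ln h)$. Thus $b_j\ge\bar b/2$ once $j\ge\log_2(\ln h)$.

Let $k=\lceil\log_2(\ln h)\rceil+K'$, where $K'\ge8(I(v_1)+1)/\bar b$ is a fixed integer. Then
$$\frac{n-kh}{T}\to q'':=1-\frac{1-q}{1+\varepsilon}>q .$$
Fix $\bar w\in(\mu/q'',\mu/q)$. Take $(v,w)=(b_j,0)$ on the $j$-th window $[(j-1)h,jh)$ for $j\le k$, and $(v,w)=(v_1,\bar w)$ on $[kh,n]$.

Put $\beta=b_1/4$. The function $g(t)-\beta t$ starts at $-hI(b_1)\ge-Ch^{1/3}$. On window $j\le k-1$ its slope is at least $b_j/4$, so it gains at least $K'\bar bh/8$ on these windows. It loses at most $(I(v_1)+1)h$ on window $k$ and increases afterwards. Hence $g(t)\ge\beta t-Ch^{1/3}$ on $[0,n]$.

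In Lemma 3.2, with $\eta=c\beta$, we get $L'=O(h^{1/3}\ln\ln h)$, which is at most $\sqrt h$ for large $h$. Also
$$d-\mu t_0=\bar w(n-kh)-\mu T\ge cT .$$
Lemmas 3.2 and A.3 give $u^h_{[0,T]}(y)\ge c/\sqrt h$ for $y\le cT$. Integration completes the proof. $\square$

### 3.4 Negative mean rate

Let $-\kappa<m<0$, so that $0<v_0<\kappa$. Call $n\ge1$ *dangerous* if, for foresight $h=1$, some scenario on $[0,n]$ has $g\ge0$ and $d\ge0$. Let $n^*$ be the infimum of the dangerous numbers. For each $n$ this is a convex feasibility problem. Stretching time in a scenario by a given factor multiplies $n$, $h$, $g$ and $d$ by that factor.

**Lemma 3.6.**

(a) $\displaystyle 1<\frac{\rho+m}{\rho-\kappa}\le n^*\le\frac{1+I(v_1)/|m|}{1-q}$.

(b) Let $1\le\bar n<n^*$ and $h=1$. There is $\varepsilon>0$ such that, for all $n\in[1,\bar n]$, every scenario on $[0,n]$ with $d\ge-\varepsilon$ has $\min g\le-\varepsilon$.

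(c) Let $n$ be dangerous and $\lambda\in(0,1)$. For foresight $\lambda$, there is a scenario on $[0,n]$ made of step functions, with $d>0$ and $g(t)\ge\beta t$ for some $\beta>0$.

*Proof.* (a) Consider a scenario with $g\ge0$ and $d\ge0$. The condition $g(0)\ge0$ forces $v=v_0$ almost everywhere on $[0,1]$. Cauchy–Schwarz then gives $0\le g(n)\le v_0+\rho(n-1)-\kappa n$, which is the lower bound.

For the upper bound, put $K=1+I(v_1)/v_0$. Use $(v_0,0)$ up to time $K$ and $(v_1,\mu/q)$ from $K$ to $n=K/(1-q)$. This scenario has $g\ge0$ and $d=0$.

(b) Otherwise there are $n_l\to n\in[1,\bar n]$ and scenarios on $[0,n_l]$, $n_l\le\bar n$, with $d_l\ge-1/l$ and $g_l\ge-1/l$. Extend them by $(v_0,0)$ to $[0,\bar n+1]$. Since $I(v_0)=0<v_0$,
$$\int_0^t\Big(v_l-\frac{w_l^2}{2\sigma^2}\Big)\mathrm ds-\int_0^{t+1}I(v_l)\,\mathrm ds\ge-\frac1l,\qquad 0\le t\le\bar n ,$$
where $(v_l,w_l)$, $l\geq 2$, denotes the $l$-th scenario. These pairs are bounded in $L^2$, so a subsequence converges weakly. The limit equals $(v_0,0)$ beyond $n$ and has $d\ge0$. By weak lower semicontinuity of convex integrals it also has $g\ge0$. Thus $n<n^*$ is dangerous, a contradiction.

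(c) Start with a scenario showing that $n$ is dangerous. By the proof of (a), $n>1$ and $v=v_0$ on $[0,1]$. Choose $C_3>0$ with $I(v_0+\varepsilon)\le C_3\varepsilon^2$ for small $\varepsilon>0$. We make four changes.

First, take the convex combination with $(v_0,0)$, giving the latter the weight $\alpha=2C_3\varepsilon^2/v_0$. The balance is concave in $(v,w)$, so now $g(t)\ge2C_3\varepsilon^2t$ and $d\ge-\alpha\mu n$. Reducing the foresight to $\lambda$ can only increase $g$.

Second, raise $v$ by $\varepsilon$ on $[\lambda,1]$. This adds at most $C_3\varepsilon^2t$ to $H(t)$. Hence
$$g(t)\ge C_3\varepsilon^2t+\varepsilon(1-\lambda)\mathbf 1_{\{t\ge1\}}.$$

Third, raise $w$ on $[1,n]$ by a constant of order $\varepsilon^2$ that makes $d>0$. This changes $g$ only on $[1,n]$, and there by $O(\varepsilon^2)$. For small $\varepsilon$ we still have $g(t)\ge C_3\varepsilon^2t$.

Finally, replace $v$ and $w$ by their averages over the cells of the grid $\Gamma$ for foresight $\lambda$. The deficit is unchanged. By Jensen's inequality, $g$ does not decrease at the grid points. It is now affine between them, so the lower bound persists. $\square$

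**Proposition 3.7.** Let $-\kappa<m<0$, $x\ge0$, $\varepsilon\in(0,1)$ and $h\to\infty$. If $h\le T\le(1-\varepsilon)n^*h$, then $V_T^h(x)\to V^*(x)$. If $T\ge(1+\varepsilon)n^*h$, then $V_T^h(x)\ge ch$ for large $h$, with $c=c(\varepsilon)>0$.

*Proof.* Stretch time by $h$ in Lemma 3.6(b). For $n\in[h,T]$, every scenario with $d\ge-ch$ then has $\min g\le-ch$. So Lemma 3.3 gives the first assertion.

For the second, choose a dangerous $n$ and $\lambda<1$ with $n/\lambda\le(1+\varepsilon)n^*$. Stretch the scenario of Lemma 3.6(c) by $h/\lambda$. The result has foresight $h$, length at most $T$, a fixed number of steps, $g(t)\ge\beta t$ and $d\ge ch$. Lemma 3.2 with $L=0$ gives $u^h_{[0,T]}(y)\ge c$ for $y\le ch$. Integrate over $y\ge x$. $\square$

### 3.5 The critical horizon

We can now state the main result.

**Theorem 3.8.** Assume $\rho>\kappa$ and $m>-\kappa$. Fix $x\ge0$, an initial regime and $\varepsilon\in(0,1)$. Then $V^*(x)<\infty$, whereas $V_\infty^h(x)=\infty$ for every finite $h$. For $h\to\infty$ and $T=T(h)\ge h$, the following holds.

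1. Let $m>0$, and let $a$ be given by (3.1). If $Te^{-ah}\to0$, then $V_T^h(x)\to V^*(x)$. If $T\ge e^{ah+C\sqrt h}$, with a sufficiently large constant $C$, then $V_T^h(x)\to\infty$.
2. Let $m=0$ and $T_0(h)=h\log_2(\ln h)/(1-\sqrt{\kappa/\rho})$. If $T\le(1-\varepsilon)T_0(h)$, then $V_T^h(x)\to V^*(x)$. If $T\ge(1+\varepsilon)T_0(h)$, then $V_T^h(x)\to\infty$.
3. Let $m<0$. If $T\le(1-\varepsilon)n^*h$, then $V_T^h(x)\to V^*(x)$. If $T\ge(1+\varepsilon)n^*h$, then $V_T^h(x)\to\infty$.

*Proof.* Combine Propositions 2.3, 3.4, 3.5 and 3.7. $\square$

The theorem makes no statement inside the transition windows. In particular, we do not claim that the order $\sqrt h$ in the first case is optimal.

**Example 3.9.** Take $\mu=0.05$ and $\sigma=0.45$, as in the example of [5], so that $\kappa=1/162$. Let there be two regimes with both switching intensities equal to $1$, and let $\delta_1=-1$ and $0<\delta_2\le2$. Then $m=(\delta_2-1)/2$, and $\rho$ is the positive root of $\rho(\rho+1+\delta_2)=1$. Thus $\rho>\kappa$, and no finite foresight makes the infinite-horizon problem well-posed.

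- For $\delta_2\le80/81$, even perfect foresight leaves the infinite-horizon cost infinite.
- For $80/81<\delta_2<1$, the insurer must know the rates a fixed fraction of the horizon in advance.
- For $\delta_2=1$, we have $\rho=\sqrt2-1$. The critical horizon is asymptotic to $h\log_2(\ln h)/(1-q)$, with $1/(1-q)\approx1.139$.
- For $\delta_2=2$, we have $\Lambda(\theta)=-1-\theta/2+\sqrt{1+9\theta^2/4}$. The maximum in (3.1) is attained at $\theta=5/18$ and equals $1/13$. The foresight needed for a horizon $T$ is asymptotic to $13\ln T$.

## A Appendix

We first recall standard facts on Markov additive processes, see Asmussen [1, Chapter XI], together with the usual martingale limit theorems.

**Proposition A.1.**

(a) The eigenvalue $\Lambda(\theta)$ and a positive right eigenvector $\varphi_\theta$ depend analytically on $\theta$. The process $e^{\theta S_t-\Lambda(\theta)t}\varphi_\theta(J_t)/\varphi_\theta(J_0)$ is a martingale. Moreover, $\Lambda(0)=0$, $\Lambda'(0)=-m$ and $\Lambda''>0$.

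(b) Let $\chi$ solve $G\chi=\delta-m\mathbf 1$. Then $N_t=S_t+mt+\chi(J_t)-\chi(J_0)$ is a martingale with bounded jumps. The process $N_t^2-\Lambda''(0)t$ differs from a martingale by a bounded term, and $N_t=o(t^{2/3})$ almost surely. As $T\to\infty$, the process $(N_{Tt}/\sqrt T)_{t\ge0}$ converges in law to a Brownian motion with variance parameter $\Lambda''(0)$.

Strict convexity is where non-constant rates are needed. We have $\Lambda''(0)=\sum_{i\ne j}\pi_iG_{ij}(\chi(j)-\chi(i))^2$, which is positive because $\chi$ is not constant. The same formula for the tilted chain gives $\Lambda''(\theta)>0$.

**Lemma A.2.** Let $(v,w)$ be a scenario on $[0,n]$ made of step functions with at most $k$ steps, and let $\eta\in(0,1]$. There are positive martingales $Z$ and $\tilde Z$, in the filtrations of $J$ and $W$ respectively, which start at $1$ and have the following properties under $\mathrm d\mathbb Q=Z_n\tilde Z_n\,\mathrm d\mathbb P$. The process $\xi_t-\int_0^t(\mu-w)\,\mathrm ds$ is $\sigma$ times a Brownian motion independent of $J$. Each of the inequalities
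$$S_t\ge\int_0^tv\,\mathrm ds-C\eta t-Ck/\eta,\tag{A.1}$$
$$\ln Z_t\le(1+C\eta)\int_0^tI(v)\,\mathrm ds+Ck/\eta,\tag{A.2}$$
$$\ln\tilde Z_t\le(1+\eta)\int_0^t\frac{w^2}{2\sigma^2}\,\mathrm ds+C/\eta\tag{A.3}$$
holds for all $t\le n$ with probability at least $7/8$. The constant $C$ depends only on the model.

*Proof.* For a step function $\theta:[0,n]\to[-1,2]$ with at most $k$ steps, multiply the martingales of Proposition A.1(a) over the successive steps. This gives a martingale $Z^\theta$ with
$$\Big|\ln Z_t^\theta-\int_0^t\theta\,\mathrm dS+\int_0^t\Lambda(\theta)\,\mathrm ds\Big|\le Ck .$$
Define $\theta(s)\in[0,1]$ by $\Lambda'(\theta(s))=v(s)$, and put
$$Z=Z^\theta,\qquad\tilde Z_t=\exp\Big(-\frac1\sigma\int_0^tw\,\mathrm dW-\int_0^t\frac{w^2}{2\sigma^2}\,\mathrm ds\Big).$$
The statement about $\xi$ is Girsanov's theorem.

For any other such $\theta'$, the ratio $Z^{\theta'}/Z$ is a positive $\mathbb Q$-martingale starting at $1$. It therefore stays below $8$ with probability at least $7/8$. For $\theta'=\theta-\eta$, this gives
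$$\eta S_t\ge\int_0^t\big(\Lambda(\theta)-\Lambda(\theta-\eta)\big)\mathrm ds-Ck ,$$
and (A.1) follows by Taylor's formula.

For $\theta'=(1+\eta)\theta$, it gives
$$\int_0^t\theta\,\mathrm dS\le\int_0^t(\theta v+C\eta\theta^2)\,\mathrm ds+Ck/\eta .$$
By (2.2) and $\Lambda''>0$ we have $\theta^2\le CI(v)$, so (A.2) follows.

The same argument for $\tilde Z$, with $(1+\eta)w$ in place of $w$, gives
$$-\frac1\sigma\int_0^tw\,\mathrm dW\le(2+\eta)\int_0^t\frac{w^2}{2\sigma^2}\,\mathrm ds+\frac{\ln8}\eta .$$
This is (A.3). $\square$

**Lemma A.3.** Let $m=0$. There are constants $K>1$ and $B,c>0$ such that, for large $h$,
$$\mathbb P\big(S\ge-B\text{ on }[0,Kh],\ \ S\ge\sqrt h\text{ on }[(K-1)h,Kh]\big)\ge c/\sqrt h .$$

*Proof.* Let $\zeta$ be the exit time of the martingale $N$ from $(-1,3\sqrt h)$, and let $p$ be the probability of exit at the top. Since the jumps of $N$ are bounded, optional stopping gives $c/\sqrt h\le p\le C/\sqrt h$. It also gives
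$$\Lambda''(0)\,\mathbb E[\zeta]\le\mathbb E[N_\zeta^2]+C\le C\sqrt h .$$
By Markov's inequality, we can fix $K$ such that $\mathbb P(\zeta>(K-1)h)\le p/2$ for all large $h$. So $N$ exits at the top by time $(K-1)h$ with probability at least $p/2$.

By the strong Markov property and the functional limit theorem in Proposition A.1(b), the conditional probability that $|N_{\zeta+t}-N_\zeta|\le\sqrt h$ for all $t\le Kh$ is bounded away from zero. On the intersection of these events, $N\ge-1$ on $[0,Kh]$ and $N\ge2\sqrt h$ on $[(K-1)h,Kh]$. Since $S-N$ is bounded, the claim follows. $\square$
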